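# A Short Proof of the Objective Gap Bound for Model-Based Offline Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based Offline Inverse Reinforcement Learning (IRL) evaluates policies in a learned model and penalizes them where that model is unreliable. Zhao et al. recently bounded the resulting change in the inverse soft Q-learning objective. Their argument uses an auxiliary entropy value function and, separately, an induction over time. We prove the same bound, with the same constants, in four displayed formulas and with neither device. The proof starts from one identity, the equality of net discounted flow in the true and learned dynamics. It integrates the soft value function against this identity and then takes norms in it. No earlier lemma is invoked. We also show that the error need only be averaged over the overlap of the two occupancy measures, and that no coefficient of the bound can be lowered under the stated hypotheses.

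## 1 Introduction

IRL infers a reward function from expert behavior. Inverse soft Q-learning [1] carries out this inference through a single Q-function, but its objective involves the occupancy measure of the current policy, which cannot be sampled offline. Model-based Offline IRL methods [2, 3] use rollouts in a learned model as a substitute. Zhao et al. [4] combine these ideas in their algorithm OIDP. Their main theorem [4, Theorem 3.4] bounds the gap between the model-based and online objectives by the average one-step model error and the average penalty.

The proof in [4] follows the model error through time twice. For the reward term, it expands both occupancy measures into series, introduces an entropy value function, and combines the Bellman equation of that function with an occupancy recursion. For the regularizer, it bounds the distance between the state distributions at each time by induction and then exchanges a double sum. We know of no other proof of the theorem. Appendix A reviews the closest earlier arguments.

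To shorten the proof, we work directly with the Bellman flow equation [5]. It shows in one line that the Q-function cancels from the reward term, as in [1]. It shows in another line that the two occupancy measures are close, as in [6]. The entropy and the regularizer then form one bounded function and are estimated together. The two one-line facts are known. What we add is the reduction of the whole theorem to these two readings of one identity.

Our contributions are: (1) a self-contained proof of [4, Theorem 3.4] at full strength, with no auxiliary value function and no induction (Sec. 3.1); (2) an overlap refinement and a matching example, neither of which is needed for that proof (Sec. 3.2); (3) a comparison with the existing arguments (Sec. 4).

## 2 Preliminary

The state space $\mathcal S$ and action space $\mathcal A$ are standard Borel spaces, so they may be discrete or continuous, and all functions are measurable. Fix an initial distribution $p_0$, a discount factor $\gamma\in[0,1)$, a policy $\pi$, true dynamics $P$, and learned dynamics $\hat P$. The occupancy measures under $P$ are the probability measures
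$$d=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(s_t\in\cdot\mid P,\pi,p_0),\qquad \rho(\mathrm ds,\mathrm da)=d(\mathrm ds)\,\pi(\mathrm da|s).$$
Replacing $P$ by $\hat P$ defines $\hat d$ and $\hat\rho$.

We write $\|\cdot\|_1$ for the total mass of the absolute value of a signed measure, which is the $L^1$ norm when there is a density. The one-step model error is
$$e(s,a)=\|P(\cdot|s,a)-\hat P(\cdot|s,a)\|_1 .$$
For a kernel $K$ and a measure $m$, both possibly signed, put $(Kf)(x)=\int f(y)K(\mathrm dy|x)$ and $mK=\int K(\cdot|x)\,m(\mathrm dx)$. In this notation, the triangle inequality reads
$$\|mK\|_1\le\int\|K(\cdot|x)\|_1\,|m|(\mathrm dx).\tag{1}$$

### 2.1 Inverse soft Q-learning

Given a function $Q$ on $\mathcal S\times\mathcal A$ and a temperature $\alpha>0$, define the scaled entropy, the soft value, and the recovered reward by
$$h(s)=\alpha H(\pi(\cdot|s)),\qquad V(s)=\mathbb E_{a\sim\pi(\cdot|s)}[Q(s,a)]+h(s),\qquad r=Q-\gamma PV .$$
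Let $\rho_E$ be the expert occupancy measure and $\zeta:\mathbb R\to\mathbb R$ a pointwise regularizer. The online objective [4, Eq. 3] is
$$\mathcal J(Q)=\mathbb E_{\rho_E}[r]-\mathbb E_\rho[r+\zeta(r)]-\alpha H(\pi),\tag{2}$$
where $\alpha H(\pi)=\mathbb E_\rho[h]$.

### 2.2 Model-based conservative objective

For a penalty $U(s,a)\le0$, let $\hat r=Q-\gamma\hat PV-U$. The offline objective [4, Eq. 10] is
$$\mathcal J_M(Q)=\mathbb E_{\rho_E}[r]-\mathbb E_{\hat\rho}[\hat r+\zeta(\hat r)]-\alpha H(\pi).\tag{3}$$
In the notation of [4], $r=\mathcal T^\pi Q$ and $\hat r=\hat{\mathcal T}^\pi Q-U$. As in [4, Eqs. 26 and 42], the two objectives share their expert and entropy terms, and each regularizer is averaged over its own occupancy measure. The rewards are taken to be integrable in Eqs. 2 and 3, so that both objectives are defined. The objective gap is $\Delta\mathcal J=\mathcal J(Q)-\mathcal J_M(Q)$.

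## 3 Method

We first state the objective gap bound and explain how one identity yields it. We then give a refinement and show that the coefficients are optimal.

### 3.1 Objective gap from one flow identity

The hypotheses are those of [4, Assumption 3.3], required only for the pair $(\pi,Q)$ under consideration.

**Assumption 3.1.** There are finite constants $C_H,C_V,C_U,L_\psi,C_\psi>0$ such that (i) $|H(\pi(\cdot|s))|\le C_H$ for every $s$; (ii) $|V|\le C_V$; (iii) $|U|\le C_U$; and (iv) $\zeta$ is $L_\psi$-Lipschitz and satisfies $|\zeta|\le C_\psi$ on the reward range, that is, on an interval containing the values of $r$ and $\hat r$.

**Theorem 3.2** (Zhao et al. [4, Theorem 3.4]). *If Assumption 3.1 holds, then*
$$|\Delta\mathcal J|\le\left[\frac{\gamma(\alpha C_H+C_\psi)}{1-\gamma}+\gamma L_\psi C_V\right]\mathbb E_\rho[e]+\mathbb E_{\hat\rho}[|U|]+L_\psi\,\mathbb E_\rho[|U|].\tag{4}$$

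Appendix B.1 contains the complete proof. It rests on the fact that the net flows $d-\gamma\rho P$ and $\hat d-\gamma\hat\rho\hat P$ coincide, since both equal $(1-\gamma)p_0$. Integrating $V$ against them expresses the difference of the mean rewards through $h$ and $U$ alone. Taking norms bounds $\|\rho-\hat\rho\|_1$ by $\gamma$ times itself plus $\gamma\mathbb E_\rho[e]$. Only pointwise estimates remain. The argument does not use the convexity of $\zeta$, the sign of $U$, or any relation between $\pi$ and $Q$. In particular, it covers the policy $\pi\propto\exp(Q/\alpha)$.

### 3.2 Refinement and sharpness

Eq. 4 averages the model error over $\rho$, which is unavailable offline. A symmetric form of the same argument replaces $\rho$ by the overlap $\mu=\rho\wedge\hat\rho$, the largest measure dominated by both occupancy measures.

**Proposition 3.3.** *Let $C$ be the bracketed constant in Eq. 4. If Assumption 3.1 holds, then*
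$$\big|\Delta\mathcal J+\mathbb E_{\hat\rho}[U]\big|\le\int\big(Ce+L_\psi|U|\big)\,\mathrm d\mu.\tag{5}$$

See Appendix B.2 for the proof. Since $\mu\le\hat\rho$, Eq. 4 remains true with every expectation taken over model rollouts.

The averaging measure can thus be reduced, but the coefficients cannot. Expand the right side of Eq. 4 into five terms: the three model-error terms carrying $C_H$, $C_\psi$ and $C_V$, and the two penalty terms.

**Proposition 3.4.** *Fix $\gamma\in(0,1)$. If any one of the five terms is multiplied by a constant less than $1$, then Eq. 4 fails for some instance satisfying Assumption 3.1.*

Appendix B.3 proves this with a single family of two-state examples.

## 4 Comparison

**The original proof.** Table 1 lists what each proof does. The proof in [4] occupies its Appendices C.2 and C.3, since the theorem depends on its Lemma 3.2. We bypass that lemma. The pointwise Lipschitz estimate for $\zeta(\hat r)-\zeta(r)$, and the add-and-subtract step that isolates it, are the same as in [4, Eqs. 43 and 49].

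Table 1: The two proofs of Theorem 3.2.

| Task | Zhao et al. [4] | Appendix B.1 |
|---|---|---|
| Cancel $Q$ from the reward term | Series expansion and reindexing (Eqs. 27–31) | Integrate $V$ against the flow identity (Eq. 7) |
| Bound the entropy term | Auxiliary value function, its Bellman equation, and an occupancy recursion (Eqs. 32–35, 38–40) | No separate step |
| Bound the occupancy distance | Induction over time and exchange of sums (Eqs. 45–47) | Take norms in the same identity (Eq. 8) |
| Whole argument | Eqs. 25–50 | Eqs. 6–9 |

**Assembling known lemmas.** One could also shorten [4] by quoting the telescoping lemma of [1] together with a simulation lemma such as [6, Theorem 2] or [7, Lemma 4.1]. That moves the work into two outside proofs. Here each of the two facts is derived in about the space needed to state it, and both come from the same line. No fixed-point theorem, operator inverse, or coupling is required.

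## 5 Conclusion

The objective gap bound of [4] follows from the equality of net discounted flow under the two dynamics, used once with the soft value function and once in norm. The same reasoning restricts the error to the overlap of the occupancy measures, and a two-state example shows that the coefficients are optimal.

Our scope is limited to this theorem. We do not revisit the score-matching or guided-sampling results of [4]. The sharpness example uses an entropy and a regularizer that take both signs, so it does not rule out better constants under additional sign conditions.

## References

[1] Divyansh Garg, Shuvam Chakraborty, Chris Cundy, Jiaming Song, and Stefano Ermon. IQ-Learn: Inverse soft-Q learning for imitation. In *Advances in Neural Information Processing Systems*, 2021. arXiv:2106.12142.

[2] Siliang Zeng, Chenliang Li, Alfredo Garcia, and Mingyi Hong. When demonstrations meet generative world models: A maximum likelihood framework for offline inverse reinforcement learning. In *Advances in Neural Information Processing Systems*, 2023. arXiv:2302.07457.

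[3] Sheng Yue, Guanbo Wang, Wei Shao, Zhaofeng Zhang, Sen Lin, Ju Ren, and Junshan Zhang. CLARE: Conservative model-based reward learning for offline inverse reinforcement learning. In *International Conference on Learning Representations*, 2023. arXiv:2302.04782.

[4] Hongmin Zhao, Jiyuan Yin, Kexi Yan, Qinglai Wei, and Jie Zhang. Offline inverse reinforcement learning with unified diffusion planning. In *Advances in Neural Information Processing Systems*, 2026.

[5] Umar Syed, Michael Bowling, and Robert E. Schapire. Apprenticeship learning using linear programming. In *International Conference on Machine Learning*, 2008.

[6] Ting-Han Fan and Peter J. Ramadge. A contraction approach to model-based reinforcement learning. arXiv:2009.08586, 2020.

[7] Tianhe Yu, Garrett Thomas, Lantao Yu, Stefano Ermon, James Zou, Sergey Levine, Chelsea Finn, and Tengyu Ma. MOPO: Model-based offline policy optimization. In *Advances in Neural Information Processing Systems*, 2020.

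[8] Ilya Kostrikov, Ofir Nachum, and Jonathan Tompson. Imitation learning via off-policy distribution matching. In *International Conference on Learning Representations*, 2020.

[9] Michael Kearns and Satinder Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 49:209–232, 2002.

[10] Andrew Y. Ng, Alice X. Zheng, and Michael I. Jordan. Link analysis, eigenvectors and stability. In *International Joint Conference on Artificial Intelligence*, 2001.

[11] Sam Lobel and Ronald Parr. An optimal tightness bound for the simulation lemma. arXiv:2406.16249, 2024.

## A Related work.

**Offline IRL.** IQ-Learn [1] reduces the policy's mean reward plus entropy to $(1-\gamma)\mathbb E_{p_0}[V]$ by telescoping. ValueDICE [8] uses the same cancellation without entropy. Our Eq. 7 is this identity applied to two dynamics. Offline ML-IRL [2, Lemmas 1 and 2] bounds the gap between a likelihood objective and its model-based surrogate by the model error under the expert occupancy. CLARE [3] compares occupancy measures by propagating errors one time step at a time. The objective in Eq. 3 and the bound in Eq. 4 are due to Zhao et al. [4].

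**Simulation lemmas.** Bounds on value error in terms of transition error go back to Kearns and Singh [9]. MOPO [7] uses an exact form involving a value function, and the entropy term of [4, Lemma 3.2] is of this kind. Ng et al. [10] prove an occupancy-weighted perturbation bound for PageRank. Fan and Ramadge [6] obtain occupancy bounds from the contraction of the Bellman flow operator in total variation, and our Eq. 8 is that argument written in one line. Lobel and Parr [11] track the overlap of state distributions over time to get a tight bound under a uniform model error. The use of overlap in Proposition 3.3 and the leaking two-state chain in Proposition 3.4 are adapted from their work.

## B Theoretic proofs.

### B.1 Proof of Theorem 3.2

*Proof.* Separating the term $t=0$ in the definition of $d$ gives $d=(1-\gamma)p_0+\gamma\rho P$, and likewise for $\hat d$. Hence
$$d-\gamma\rho P=\hat d-\gamma\hat\rho\hat P.\tag{6}$$

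Integrate the bounded function $V$ against both sides. Since $\mathbb E_d[V]=\mathbb E_\rho[Q+h]$, the left side gives $\mathbb E_\rho[Q+h-\gamma PV]$, and the right side is analogous. By the definitions of $r$ and $\hat r$,
$$\mathbb E_\rho[r+h]=\mathbb E_{\hat\rho}[\hat r+U+h].\tag{7}$$

Next let $D=\|\rho-\hat\rho\|_1\le2$. Both measures use the policy $\pi$, so $D=\|d-\hat d\|_1$. Eqs. 6 and 1 give
$$D=\gamma\,\|\rho(P-\hat P)+(\rho-\hat\rho)\hat P\|_1\le\gamma\,\mathbb E_\rho[e]+\gamma D,\tag{8}$$
and therefore $D\le\frac{\gamma}{1-\gamma}\mathbb E_\rho[e]$.

Finally, subtract Eq. 3 from Eq. 2 and use Eq. 7 to eliminate $\mathbb E_{\hat\rho}[\hat r]-\mathbb E_\rho[r]$:
$$\Delta\mathcal J=(\mathbb E_{\hat\rho}-\mathbb E_\rho)[\zeta(\hat r)-h]+\mathbb E_\rho[\zeta(\hat r)-\zeta(r)]-\mathbb E_{\hat\rho}[U].\tag{9}$$
In absolute value, the first term is at most $(C_\psi+\alpha C_H)D$. The second is at most $L_\psi\,\mathbb E_\rho[\gamma C_Ve+|U|]$, because $\hat r-r=\gamma(P-\hat P)V-U$. The third is at most $\mathbb E_{\hat\rho}[|U|]$. Adding these and inserting the bound on $D$ gives Eq. 4. □

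### B.2 Proof of Proposition 3.3

*Proof.* The measures $\nu=\rho-\mu$ and $\hat\nu=\hat\rho-\mu$ are nonnegative, and their masses sum to $D$. Eqs. 6 and 1 give
$$D=\gamma\,\|\mu(P-\hat P)+\nu P-\hat\nu\hat P\|_1\le\gamma\int e\,\mathrm d\mu+\gamma D,$$
so $D\le\frac{\gamma}{1-\gamma}\int e\,\mathrm d\mu$. Regrouping Eq. 9 yields
$$\Delta\mathcal J+\mathbb E_{\hat\rho}[U]=\int(\zeta(\hat r)-h)\,\mathrm d\hat\nu-\int(\zeta(r)-h)\,\mathrm d\nu+\int(\zeta(\hat r)-\zeta(r))\,\mathrm d\mu .$$
The absolute values of the first two integrals sum to at most $(C_\psi+\alpha C_H)D$. That of the third is at most $L_\psi\int(\gamma C_Ve+|U|)\,\mathrm d\mu$. Eq. 5 follows. □

### B.3 Proof of Proposition 3.4

*Proof.* Take $\mathcal S=\{+1,-1\}$ with initial state $+1$, and set $\alpha=1$, $Q=0$ and $\zeta(x)=x$. At state $s$, let the available actions form the interval $[0,\exp(s)]$, and let $\pi(\cdot|s)$ be uniform on it. Then $\pi\propto\exp(Q/\alpha)$ and $V(s)=h(s)=s$.

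Under $P$, both states are absorbing. Under $\hat P$, state $-1$ is absorbing, and state $+1$ moves to $-1$ with probability $\eta$, where $0<\eta\le2\gamma/(2\gamma+1)$. Let $U=-\eta$ at $+1$ and $U=0$ at $-1$. The rewards depend only on the state:
$$r(s)=-\gamma s,\qquad\hat r(+1)=-\gamma+(2\gamma+1)\eta,\qquad\hat r(-1)=\gamma .$$
They lie in $[-\gamma,\gamma]$, so Assumption 3.1 holds with $C_H=C_V=C_U=L_\psi=1$ and $C_\psi=\gamma$.

The measure $d$ is concentrated at $+1$. The flow equation for $\hat d$ gives $\delta:=\hat d(\{-1\})=\gamma\eta/(1-\gamma+\gamma\eta)$. Since $\Delta\mathcal J=2\mathbb E_{\hat\rho}[\hat r]-2\mathbb E_\rho[r]$, letting $\eta\to0$ gives
$$\frac{\Delta\mathcal J}{\eta}=\frac{4\gamma\delta}{\eta}+2(2\gamma+1)(1-\delta)\longrightarrow\frac{4\gamma}{1-\gamma}+2 .$$

On the other side of Eq. 4, we have $\mathbb E_\rho[e]=2\eta$, $\mathbb E_{\hat\rho}[|U|]=(1-\delta)\eta$ and $\mathbb E_\rho[|U|]=\eta$. After division by $\eta$, the five terms tend to
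$$\frac{2\gamma}{1-\gamma},\qquad\frac{2\gamma^2}{1-\gamma},\qquad2\gamma,\qquad1,\qquad1 .$$
These limits are positive and sum to $\frac{4\gamma}{1-\gamma}+2$. Multiplying any one term by a constant less than $1$ therefore violates Eq. 4 for all sufficiently small $\eta$. □
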